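# Moment Restrictions for Sparse Stable Networks with Nontransferable Utility, Convex Link Costs and Logistic Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies networks whose links require mutual consent and compete with one another. Each agent has an unobserved meeting intensity and an unobserved convex cost of maintaining links, which may include a capacity. Meeting rates between observed types are unknown. The researcher sees one network that is stable in the Gale–Shapley sense. We assume finitely many observed types, independent logistic taste shocks, and a bounded expected number of meetings per agent. We show that a determinant on six nodes removes the individual effects, the meeting rates and the equilibrium competition together. Under support and nondegeneracy conditions and a sign normalization, the limiting moments identify the preference parameters globally. The resulting GMM estimator is $\sqrt N$-consistent and asymptotically normal, and standard errors that treat agents as independent are valid. These conclusions need no bound on the curvature of costs. They hold under every equilibrium selection, even if $N^{1/2-\varepsilon}$ agents violate stability.

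## 1 Introduction

A friendship, a coauthorship or a supply contract exists only if both parties want it. The parties must also have met, and neither may have a better use for the time the relationship would take. An absent link can therefore reflect taste, lack of opportunity, or competition from other partners.

Chen and Wu (2026) show how to remove individual fixed effects from the logistic model of mutual consent, or nontransferable utility (NTU). They compare two pivotal nodes through three peripheral nodes and obtain a determinant with conditional mean zero. In their model every pair evaluates its link in isolation, so expectations can be taken dyad by dyad. They impose global identification as a high-level condition and leave strategic link interdependence open.

Competition destroys the product structure on which that argument rests. An agent who accepts a new partner may drop an old one, who then turns to someone else. Link probabilities have no usable formula. There may be several stable networks, or none.

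This paper shows that differencing survives competition. We give each agent an unrestricted nondecreasing schedule of marginal link costs. A pair meets with a probability equal to an unknown function of their observed types times two unobserved individual intensities. Our moment is a determinant on a *hexad*, which consists of two pivotal nodes of the same observed type and four peripheral nodes.

The argument has three steps.

1. When meeting counts are Poisson, the hexad moment has exactly zero mean once it is *summed over all stable networks* (Theorem 3.1). The reason is that two links of one agent affect stability, on her side, only through the less valuable of the two.
2. When expected meeting counts are bounded, summing over stable networks is almost the same as selecting one. With high probability, every stable network agrees with one draw from the summed law at all but polylogarithmically many agents (Theorem 4.1).
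3. In the same sparse limit, each population moment is a nonnegative unknown scalar times a known function of the candidate and true coefficients. This gives global identification under primitive conditions (Theorem 4.2).

The main result, Theorem 4.4, combines these steps. Suppose that observed types are finite, shocks are logistic, meetings are sparse, and the identification conditions hold. Then the hexad-GMM estimator is $\sqrt N$-consistent and asymptotically normal under any equilibrium selection. Its variance is the one that would apply to an i.i.d. sample of agents. Computing it requires only each agent's number of partners of each type.

The scope has limits. Interdependence operates through an agent's own number of links, so tastes for transitivity are not covered. Cost schedules are differenced out and are not estimated. The sign of at least one coefficient must be known, and we show that this is unavoidable. Chen and Wu allow continuous covariates and several sparsity regimes, which our asymptotic theory does not.

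*Related Literature.* Fixed effects in dyadic models are treated by Graham (2017) under transferable utility. Under NTU they are treated by Gao, Li and S. Xu (2023), Li, Shi and Zheng (2026) and Chen and Wu (2026). The pivot–peripheral determinant is the idea of the last paper and belongs to functional differencing (Bonhomme, 2012; Bonhomme and Dano, 2024). All of these network formation models have conditionally independent links.

The closest strategic work is Gao, Li and Z. Xu (2026), who combine fixed effects with interdependence under transferable utility. They derive bounds, and they obtain point identification under logistic shocks and an invariance condition. Their primitive conditions for estimation use subcriticality of strategic dependence, as do Leung (2019) and Leung and Moon (2025). Gao and Li (2026) study finite-sample inference. See also de Paula, Richards-Shubik and Tamer (2018), Sheng (2020) and Menzel (2026). Our class of interactions is narrower, but their strength is unrestricted. We know of no earlier result that gives point identification and $\sqrt N$ normality from one network with mutual consent, individual effects and link interdependence together.

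In NTU matching, Menzel (2015) finds that large frictionless one-to-one markets identify only a joint surplus. He, Sinha and Sun (2024) separate the two sides' preferences with excluded shifters. Currarini, Jackson and Pin (2010) and Alvarez, Pinto and Ponczek (2022) distinguish preferences from meetings in other models. We exclude no covariate from the meeting function.

Several proof ideas come from matching theory. Knuth (1976) and Pittel (1989) compute expectations by summing over stable matchings. Vacancy chains appear in Blum, Roth and Rothblum (1997). Immorlica and Mahdian (2005) and Kojima and Pathak (2009) use short rejection chains to prove near uniqueness in two-sided markets. Our Poisson limit, and the counting argument for its uniqueness, parallel Arnosti (2022). Our notion of approximate stability resembles that of Ashlagi, Braverman and Zhao (2023).

Section 2 gives the model, and Section 3 the moment restriction and the estimator. Section 4 contains the asymptotic results and Section 5 concludes. All proofs are in the appendices.

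## 2 Network Formation Model

Each agent $i\in[N]$ has an observed type $X_i$ in a finite set $\mathcal X$. She also has an unobserved meeting intensity $m_i>0$ and unobserved marginal costs
$$c_i(1)\le c_i(2)\le\cdots .$$
The first cost is finite and later ones may be $+\infty$. Set $c_i(0)=-\infty$.

A network $L$ is a subset of the pairs that have met. The value to $i$ of a link with $j$ is
$$U_{ij}=w(X_i,X_j)^\top\beta_0-\epsilon_{ij},$$
where $w:\mathcal X^2\to\mathbb R^p$ is known and may be asymmetric. An agent with degree $d_i$ receives
$$\sum_j L_{ij}U_{ij}-\sum_{k=1}^{d_i}c_i(k).$$
There are no transfers. The researcher observes types and links, but not meetings. Write $u_{xy}=w(x,y)^\top\beta_0$, and let $F$ be the standard logistic cdf.

**Assumption 2.1 (Sampling and meetings).** The characteristics $(X_i,m_i,c_i)$ are i.i.d. from a law that does not depend on $N$. Every type has positive probability and $m_i$ is bounded. Given the characteristics, pairs meet independently with probabilities
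$$\pi_{ij}=\rho_N\,\mu(X_i,X_j)\,m_im_j\le1,$$
where $\mu$ is an unknown symmetric nonnegative function. The $\epsilon_{ij}$ are i.i.d. with cdf $F$ and are independent of characteristics and meetings.

Dependence among $X_i$, $m_i$ and $c_i$ is unrestricted.

Let $\underline U_i$ be the value to $i$ of her worst link, with $\underline U_i=\infty$ if she has none. She is *individually rational* if $\underline U_i\ge c_i(d_i)$. Such an agent gains from a new link, possibly after dropping old ones, exactly when its value exceeds her *threshold*
$$\tau_i=\min\{c_i(d_i+1),\ \underline U_i\}.\tag{2.1}$$
An unlinked meeting $\{i,j\}$ *blocks* if $U_{ij}>\tau_i$ and $U_{ji}>\tau_j$. A network is *stable* if all agents are individually rational and no meeting blocks.

This is the pairwise stability of matching theory (Gale and Shapley, 1962; Roth and Sotomayor, 1990). It is stronger than that of Jackson and Wolinsky (1996), because an agent may replace one link by another.

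The model contains three familiar cases.

- If all pairs meet and $c_i(k)=-\Gamma_i$ for every $k$, it is the model of Chen and Wu (2026) with discrete covariates.
- If costs jump to $+\infty$, agents have unobserved capacities.
- If $\mu$ vanishes within each of two groups of types, it is a two-sided many-to-many market.

A one-sided market need not have a stable network. We therefore call $L$ *$r$-stable* if there is a set $R$ of at most $r$ agents such that every agent outside $R$ is individually rational and every blocking meeting has an endpoint in $R$.

## 3 Moment Restrictions and Estimation

### 3.1 Differencing via Hexads

Fix $q=(x;y_1,\dots,y_4)$ with $y_1,\dots,y_4$ distinct. Take pivotal agents $i,j$ of type $x$ and four other agents $k_1,\dots,k_4$ of types $y_1,\dots,y_4$. Put $W_l=W_l(\beta)=\exp\{-w(x,y_l)^\top\beta\}$.

Suppose first that each agent's marginal cost is a constant $c_i$, and let $P_{ik}$ be the conditional link probability. At $\beta_0$,
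$$\frac{(1+W_le^{c_i})P_{ik_l}}{m_i}=\frac{(1+W_le^{c_j})P_{jk_l}}{m_j},\qquad l=1,\dots,4 .$$
These four equations make a $4\times4$ matrix singular. Its feasible determinant is
$$\psi(\beta)=\det\big(L_{ik_l},\ W_lL_{ik_l},\ L_{jk_l},\ W_lL_{jk_l}\big)_{l=1}^4=\sum_A\omega_A(\beta)\prod_{l\in A}L_{ik_l}\prod_{l\notin A}L_{jk_l}.\tag{3.1}$$
Here $A$ ranges over the two-element subsets of $\{1,2,3,4\}$, and
$$\begin{aligned}\omega_{12}=\omega_{34}&=(W_1-W_2)(W_3-W_4),\\ \omega_{13}=\omega_{24}&=(W_1-W_3)(W_4-W_2),\\ \omega_{14}=\omega_{23}&=(W_1-W_4)(W_2-W_3).\end{aligned}$$
These weights satisfy the Plücker relation $\omega_{12}+\omega_{13}+\omega_{14}=0$. Define
$$\Xi_q(\beta)=\omega_{12}(\beta_0)\,\omega_{13}(\beta)-\omega_{13}(\beta_0)\,\omega_{12}(\beta),$$
so that $\Xi_q(\beta_0)=0$.

**Lemma 3.1.** Let $F_l(s)=F(u_{xy_l}-s)$. For all real $s,t$ and all $\beta$,
$$\sum_A\omega_A(\beta)\prod_{l\in A}F_l(s)\prod_{l\notin A}F_l(t)=\Xi_q(\beta)\,(e^s-e^t)^2\prod_{l=1}^4F_l(s)F_l(t).$$

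To aggregate over peripheral agents, let $n_i=(n_{iy})_y$ count the links of $i$ by partner type. Let $S_i$ be the array with entries
$$S_{i,x}(y,z)=1\{X_i=x\}\,n_{iy}n_{iz},\qquad y\ne z .$$
For two such arrays, define the symmetric bilinear form
$$\Psi_q(S,S';\beta)=\tfrac12\sum_A\omega_A(\beta)\,S_x(y_A)\,S'_x(y_{A^c}),$$
where $y_A$ is the pair of types indexed by $A$. If $i$ and $j$ are unlinked, $2\Psi_q(S_i,S_j;\beta)$ is the sum of (3.1) over all choices of peripheral agents. The Plücker relation gives $\Psi_q(S_i,S_i;\beta)=0$.

The exact restriction under competition is stated for an auxiliary *Poisson market*. There, each pair meets a $\mathrm{Poisson}(\pi_{ij})$ number of times, and each meeting is a separate potential link with its own shocks. Let $I$ be the set of meetings together with their values. Let $\mathbb E^\circ$ denote expectation in this market given the characteristics.

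**Theorem 3.1 (Exact moment restrictions).** Suppose Assumption 2.1 holds, and condition on the characteristics. Let $i\neq j$ have the same type. The following hold for every $N$ and $\rho_N$.

(a) If every agent's marginal cost is constant, then $\mathbb E[\psi(\beta_0)]=0$.

(b) In the Poisson market with arbitrary cost schedules,
$$\mathbb E^\circ\Big[\sum_{L\text{ stable in }I}1\{i,j\text{ unlinked}\}\,\Psi_q(S_i,S_j;\beta_0)\,g(L)\Big]=0 .$$
Here $g$ is any bounded function of the links among agents other than $i,j$ and of each such agent's total number of links to $\{i,j\}$.

Let $Z(I)$ be the number of stable networks. Since $Z(\varnothing)=1$ and $Z(I)\le2^{|I|}$, we have $0<\mathbb E^\circ Z<\infty$. We can therefore define a probability law $\mathbb Q$ on pairs $(I,L)$ by
$$\mathbb E_{\mathbb Q}f(I,L)=\frac{\mathbb E^\circ\sum_{L\text{ stable in }I}f(I,L)}{\mathbb E^\circ Z}.\tag{3.2}$$
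Part (b) is a conditional moment restriction under $\mathbb Q$. The law $\mathbb Q$ is not the law of the data, because it weights each market by its number of equilibria. Section 4 connects the two.

### 3.2 Hexad-GMM Estimator

Stack the $\Psi_q$ into a vector $\Psi$, using one ordering of each set $\{y_1,\dots,y_4\}$. Reordering changes only the sign. With $\bar S=N^{-1}\sum_iS_i$, define
$$h_N(\beta)=\Psi(\bar S,\bar S;\beta),\qquad \widehat\beta\in\arg\min_{\beta\in\mathcal B}\ h_N(\beta)^\top\widehat{\mathbf W}h_N(\beta).\tag{3.3}$$
For fixed $\mathcal X$, one pass through the agents and links gives $\bar S$. After that, the cost of evaluating the criterion does not depend on $N$. No equilibrium is computed.

## 4 Asymptotic Analysis

**Assumption 4.1 (Sparse meetings and approximate stability).** We have $\rho_N=1/N$. For some $\varepsilon\in(0,1/2)$, the observed network is $N^{1/2-\varepsilon}$-stable with probability tending to one.

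The rule that selects the observed network may depend on all characteristics, meetings and shocks. The function $\mu$ is fixed but may be arbitrarily large.

### 4.1 Large Stable Networks

**Theorem 4.1 (Approximation of all stable networks).** Suppose Assumption 2.1 holds with $\rho_N=1/N$. The model can be coupled with a network $L^*$, whose law given the same characteristics is that under $\mathbb Q$, so that with probability tending to one:

(a) an $r$-stable network exists for some $r\le\log^3N$;

(b) for all $r\ge0$ at once, every $r$-stable network gives all but at most $(r+1)\log^9N$ agents the same links as $L^*$.

Part (a) shows that Assumption 4.1 can always be met.

The limit of the data is described by a single-agent problem. Given an array $a=(a_{xy})\ge0$, draw $(X,m,c)$. Independently for each $y$, the agent receives a $\mathrm{Poisson}(m\,\mu(X,y)\,a_{yX})$ number of offers from type $y$, with independent values $u_{Xy}-\epsilon$. She accepts her $k$th best offer if its value exceeds $c(k)$.

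Let $n$ count the accepted offers by type, and let $\mathcal N(t)$ be the number of offers worth more than $t$. With $\inf\varnothing=\infty$, put
$$\theta_k=\inf\{t\in\mathbb R:\ t>c(k+\mathcal N(t))\},\qquad \Phi_{xy}(a)=\mathbb E\big[1\{X=x\}\,m\,F(u_{xy}-\theta_1)\big].$$
Let $K_x(y_1,\dots,y_k)$ be the expectation of $1\{X=x\}$ times the number of ordered $k$-tuples of distinct accepted offers with types $y_1,\dots,y_k$.

**Proposition 4.1 (Law of large numbers).** Under Assumptions 2.1 and 4.1, $\Phi$ has a unique fixed point $a$, and its entries are positive. For the single-agent problem at this point and every $g$ of polynomial growth,
$$N^{-1}\sum_ig(X_i,n_i)\xrightarrow{P}\mathbb E\,g(X,n).$$
Moreover, with $\kappa_{xy}=\mu(x,y)a_{yx}$,
$$K_x(y_1,\dots,y_k)=\prod_{l=1}^k\kappa_{xy_l}\int_{\mathbb R}\prod_{l=1}^kF(u_{xy_l}-s)\,\nu_{k,x}(ds),\tag{4.1}$$
where $\nu_{k,x}(\cdot)=\mathbb E[1\{X=x,\ \theta_k\in\cdot\}\,m^k]$.

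From now on, $S$ denotes the array built from the limiting $(X,n)$, and $K=\mathbb ES$.

### 4.2 Identification

Let $\mathcal Y_x=\{y:\mu(x,y)>0\}$.

**Assumption 4.2 (Identification).** The set $\mathcal B$ is compact and contains $\beta_0$ in its interior. There is a set of types $\mathcal X^*$ with the following properties.

(i) For $x\in\mathcal X^*$, there is no constant $\gamma$ such that $c(2)=c(3)=\cdots=\gamma$ almost surely on $\{X=x,\ c(2)<\infty\}$.

(ii) For $x\in\mathcal X^*$, the set $\mathcal Y_x$ contains four types whose vectors $w(x,y)$ are distinct and differ in one common coordinate only. The coefficient on that coordinate is positive throughout $\mathcal B$.

(iii) The vectors $w(x,y)-w(x,z)$, for $x\in\mathcal X^*$ and $y,z\in\mathcal Y_x$, span $\mathbb R^p$.

Condition (i) asks that some agents can hold two links and that their marginal costs are either heterogeneous or rising. Condition (ii) asks for a regressor with a known sign and at least four values.

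**Theorem 4.2 (Global identification).** Suppose Assumptions 2.1, 4.1 and 4.2 hold, and let $h(\beta)=\Psi(K,K;\beta)$.

(a) Each moment factors as $h_q(\beta)=J_q\,\Xi_q(\beta)$, where $J_q\ge0$ does not depend on $\beta$. If $x\in\mathcal X^*$ and all $y_l\in\mathcal Y_x$, then $J_q>0$.

(b) The only zero of $h$ in $\mathcal B$ is $\beta_0$, and $\mathbf G=\partial h(\beta_0)/\partial\beta^\top$ has full column rank.

(c) Suppose also that $\mathcal X^*=\mathcal X$ and that $\mathbb P(X=x,\ c(3)<\infty)>0$ for all $x$. Then the law of $(X,n)$ determines $\mu$ up to the rescalings $\mu(x,y)\mapsto s_xs_y\mu(x,y)$ with $s_x>0$.

The rescalings in (c) can be absorbed in $m_i$. They leave measures of meeting bias, such as $\mu(x,x)\mu(y,y)/\mu(x,y)^2$, unchanged.

Neither condition (i) nor the sign restriction can simply be dropped. If all agents share one constant marginal cost, $\mu$ absorbs any change in $\beta_0$. If each marginal cost is a bounded constant $c_i$, the identity $F(t)=e^tF(-t)$ shows that
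$$(\beta_0,\ c_i,\ m_i,\ \mu(x,y))\quad\text{and}\quad(-\beta_0,\ -c_i,\ m_ie^{-c_i},\ \mu(x,y)e^{u_{xy}+u_{yx}})$$
give the same link probabilities.

### 4.3 Asymptotic Properties of the Hexad-GMM Estimator

**Theorem 4.3 (Normality of the sample moment).** Under Assumptions 2.1 and 4.1,
$$\sqrt N\,h_N(\beta_0)\xrightarrow{D}N(0,\mathbf\Omega),\qquad\mathbf\Omega=4\,\mathrm{Var}\{\Psi(K,S;\beta_0)\}.$$

The matrix $\mathbf\Omega$ is what the delta method would give if the $(X_i,n_i)$ were i.i.d. This is a property of the hexad moment. It fails for the average degree even without competition, since each link is counted twice. Define
$$\widehat{\mathbf\Omega}=\frac4N\sum_i\Psi(\bar S,S_i-\bar S;\widehat\beta)\,\Psi(\bar S,S_i-\bar S;\widehat\beta)^\top .$$

**Theorem 4.4 (Inference from one stable network).** Suppose Assumptions 2.1, 4.1 and 4.2 hold, and $\widehat{\mathbf W}\xrightarrow{P}\mathbf W$ with $\mathbf W$ symmetric positive definite. Then
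$$\sqrt N(\widehat\beta-\beta_0)\xrightarrow{D}N(0,\mathbf V),\qquad \mathbf V=(\mathbf G^\top\mathbf W\mathbf G)^{-1}\mathbf G^\top\mathbf W\mathbf\Omega\mathbf W\mathbf G(\mathbf G^\top\mathbf W\mathbf G)^{-1}.$$
The matrix $\mathbf V$ is positive definite and does not depend on the equilibrium selection. It is consistently estimated by substituting $\partial h_N(\widehat\beta)/\partial\beta^\top$, $\widehat{\mathbf W}$ and $\widehat{\mathbf\Omega}$.

## 5 Conclusion

In a sparse logistic NTU model with finitely many observed types, one determinant removes individual effects, unknown meeting rates and competition among links. Under Assumption 4.2 it identifies preferences and supports standard inference, whichever stable network is observed. Continuous covariates, estimation of the cost schedules, and complementarities among links remain open.

# Appendices

## A Notation and Auxiliary Probability Tools

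Appendices A–C condition on the characteristics. A meeting $e$ consists of a pair $\{a,b\}$ and two values $U_a(e),U_b(e)$. In the Poisson market, $I$ is a Poisson process with law $\mathbb P^\circ$. Its intensity $\lambda$ gives mass $\pi_{ab}$ to the pair $\{a,b\}$, and $|\lambda|$ is the total mass. Ties among values, or between a value and a cost, have probability zero and are ignored.

When $\rho_N=1/N$, fix $\bar\lambda>0$ with $\pi_{ab}\le\bar\lambda/N$. Constants $C$ depend neither on $N$ nor on the realized characteristics.

We use two published results. The first is the Mecke formula (Last and Penrose, 2017, Theorem 4.4). For nonnegative or integrable $f$,
$$\mathbb E^\circ\sum_{e_1,\dots,e_k\in I\text{ distinct}}f(e_1,\dots,e_k,I)=\int\mathbb E^\circ f(e_1,\dots,e_k,I+e_1+\dots+e_k)\,d\lambda^k .$$

The second is the martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2 and the remarks following it). Let $\xi_{Nk}$ be a martingale difference array with $\mathbb E\max_k\xi_{Nk}^2\to0$ and $\sum_k\xi_{Nk}^2\xrightarrow{P}\sigma^2$, a constant. Then $\sum_k\xi_{Nk}\xrightarrow{D}N(0,\sigma^2)$.

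The next lemma uses the sequential coupling of Marton (1986).

**Lemma A.1.** Let $f\ge0$ with $\mathbb E^\circ f=1$. There is a coupling of $I\sim\mathbb P^\circ$ and $I^*\sim f\,d\mathbb P^\circ$ under which the expected number of pairs on which they differ is at most
$$3\int\mathbb E^\circ|f(I+e)-f(I)|\,\lambda(de).$$

*Proof.* Number the pairs. Let $I_k$ be the meetings on pair $k$, with law $P_k$ and mean count $\pi_k\le1$. Put $f_k=\mathbb E^\circ[f\mid I_1,\dots,I_k]$.

Draw $(I_k,I_k^*)$ successively from a maximal coupling of $P_k$ and $(f_k/f_{k-1})(I^*_1,\dots,I^*_{k-1},\cdot)\,dP_k$. Both marginals are correct, and
$$\mathbb P(I_k\ne I_k^*)=\tfrac12\mathbb E^\circ|f_k-f_{k-1}|\le\mathbb E^\circ|f(I)-f(I\setminus I_k)| .$$
The inequality holds because $f(I\setminus I_k)$ has the same conditional mean given the first $k$ pairs as given the first $k-1$.

Let $\alpha_n$ be the mean absolute change in $f$ when a meeting is added to pair $k$, given $|I_k|=n$. Adding meetings one at a time bounds the last expression by $\sum_n\alpha_n\mathbb P(|I_k|>n)$. Now
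$$\mathbb P(|I_k|>n)\le\frac{\pi_k^{n+1}}{(n+1)!}\le3\pi_k\,\mathbb P(|I_k|=n).$$
The quantity $\pi_k\sum_n\alpha_n\mathbb P(|I_k|=n)$ is the part of the integral that belongs to pair $k$. Sum over $k$. ∎

**Lemma A.2.** Let $Y_1,\dots,Y_N$ be exchangeable, with $\sum_iY_i=0$ and $\mathbb EY_1^4\le C$. Partition $[N]$ into fixed blocks $B_k$ of size at most $b$. Then
$$\mathbb E\Big(\sum_{i\in B_k}Y_i\Big)^4\le Cb^2,\qquad\mathbb E\Big(\sum_k\sum_{i\ne j\in B_k}Y_iY_j\Big)^2\le CNb .$$

*Proof.* The zero sum gives
$$(N-2)\,\mathbb EY_1^2Y_2Y_3=-\mathbb EY_1^2Y_2(Y_1+Y_2),\qquad(N-3)\,\mathbb EY_1Y_2Y_3Y_4=-3\,\mathbb EY_1^2Y_2Y_3 .$$
Fourth-order terms with three distinct indices are therefore $O(N^{-1})$, and those with four are $O(N^{-2})$. Counting terms bounds the two expectations by $C(b^2+b^3/N+b^4/N^2)$ and $C(Nb+b^2)$. ∎

## B Construction and Properties of the Hexad Moment

*Proof of Lemma 3.1.* Write $F_l=F_l(s)$, $F_l'=F_l(t)$ and $W_l=W_l(\beta_0)$. Since $F_l=1/(1+W_le^s)$,
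$$F_aF_b'-F_bF_a'=(W_b-W_a)(e^s-e^t)F_aF_bF_a'F_b' .$$
Let $T_{12}=F_1F_2F_3'F_4'+F_3F_4F_1'F_2'$, and define $T_{13},T_{14}$ in the same way. With $J=(e^s-e^t)^2\prod_lF_lF_l'$,
$$\begin{aligned}T_{12}-T_{14}&=(F_1F_3'-F_3F_1')(F_2F_4'-F_4F_2')=-J\,\omega_{13}(\beta_0),\\ T_{13}-T_{14}&=(F_1F_2'-F_2F_1')(F_3F_4'-F_4F_3')=J\,\omega_{12}(\beta_0).\end{aligned}$$
By the Plücker relation, the sum in the lemma equals
$$\omega_{12}(\beta)(T_{12}-T_{14})+\omega_{13}(\beta)(T_{13}-T_{14})=J\,\Xi_q(\beta).\qquad∎$$

In the Poisson market we regard $L$ as a set of meetings with their values. The $\lambda$-measure of the meetings that would block $L$ is
$$\Lambda(L)=\sum_{a<b}\pi_{ab}\,F(u_{X_aX_b}-\tau_a)\,F(u_{X_bX_a}-\tau_b).$$
Put $\varpi(L)=1\{\text{all agents are individually rational}\}\,e^{-\Lambda(L)}$.

**Lemma B.1.** Under $\mathbb Q$ the following hold.

(i) The law of $L$ has density proportional to $\varpi$ with respect to $\mathbb P^\circ$.

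(ii) Given $L$, the set $I\setminus L$ is a Poisson process with intensity $\lambda$ restricted to the nonblocking meetings.

(iii) Let $\rho_N=1/N$, and let $D_i$ be the number of meetings of $i$. Then $\mathbb E_{\mathbb Q}2^{D_i}\le C$. Hence $\Delta=1+\max_iD_i$ satisfies $\mathbb E_{\mathbb Q}\Delta^k\le C_k\log^kN$ for each $k$, and $\Delta\le C\log N$ with probability tending to one.

*Proof.* Apply the Mecke formula to subsets of each size and sum. This gives
$$\mathbb E^\circ\sum_{L\subseteq I}f(L,I\setminus L)=e^{|\lambda|}\,\mathbb Ef(I',I''),$$
where $I',I''$ are independent copies of $I$. The network $I'$ is stable in $I'\cup I''$ exactly when it is individually rational and $I''$ has no point in the blocking set. This proves (i) and (ii).

For (iii), note that deleting a link preserves individual rationality. It changes only two thresholds, so it changes $\Lambda$ by at most $2\bar\lambda$. Thus $\varpi(L+e)\le e^{2\bar\lambda}\varpi(L)$. By the Mecke formula, the $k$th factorial moment of $d_i$ is at most $(\bar\lambda e^{2\bar\lambda})^k$, so $\mathbb E_{\mathbb Q}2^{d_i}\le\exp(\bar\lambda e^{2\bar\lambda})$. By (ii), $D_i-d_i$ is conditionally Poisson with mean at most $\bar\lambda$. The claims about $\Delta$ follow from a union bound. ∎

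*Proof of Theorem 3.1.* (a) With constant marginal costs, links are independent. The product indexed by $A$ in (3.1) has mean $\prod_{l\in A}F_l(c_i)\prod_{l\notin A}F_l(c_j)$ times a factor that does not depend on $A$. Apply Lemma 3.1.

(b) We may assume $X_i=X_j=x$, since otherwise the moment vanishes. Suppose $i,j$ are unlinked. Then $2\Psi_q(S_i,S_j;\beta_0)$ is a sum over quadruples of links $(e_1,\dots,e_4)$, where $e_l$ joins an agent $k_l\notin\{i,j\}$ of type $y_l$ to $i$ if $l\in A$ and to $j$ otherwise. Such a quadruple has weight $\omega_A(\beta_0)$.

By Lemma B.1(i), we must show that this sum, multiplied by $\varpi g$ and by the indicator, has mean zero under $\mathbb P^\circ$. Apply the Mecke formula to the four links. Hold fixed the remaining links $L$, in which $i,j$ are unlinked. Also hold fixed the agents $k_l$ and their own values $U_{k_l}(e_l)$. It remains to sum over $A$ and to integrate over the pivotal agents' values $V_1,\dots,V_4$.

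The following do not depend on $A$:

- the meeting intensity $m_i^2m_j^2\prod_l\rho_N\mu(x,y_l)m_{k_l}$;
- the density of the fixed values;
- the value of $g$;
- the law of the $V_l$, which are independent with $\mathbb P(V_l>s)=F_l(s)$.

Every agent's degree is the same for all $A$, and so is the value of the worst link of every agent other than $i,j$. The function $\varpi$ depends only on degrees and worst-link values. Hence
$$\varpi(L+e_1+\dots+e_4)=\varphi\Big(\min_{l\in A}V_l,\ \min_{l\notin A}V_l\Big)$$
for a bounded function $\varphi$ that does not depend on $A$.

Let $P_A$ be the law of this pair of minima. It gives the quadrant $(s,\infty)\times(t,\infty)$ the mass $\prod_{l\in A}F_l(s)\prod_{l\notin A}F_l(t)$. By Lemma 3.1, the signed measure $\sum_A\omega_A(\beta_0)P_A$ vanishes on every quadrant. It is therefore zero, and so is the integral of $\varphi$ against it. ∎

## C Proof of Theorem 4.1

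Throughout this appendix $\rho_N=1/N$.

### C.1 Vacancy chains

Let $L$ be stable in $I$. Call $i$ *tight* if $\tau_i=\underline U_i$, and *slack* if $\tau_i=c_i(d_i+1)$. A *standing offer* to $i$ is an unlinked meeting $e$ between $i$ and some $j$ with $U_j(e)>\tau_j$. Stability implies $U_i(e)<\tau_i$.

A *chain* alternates between searchers and acceptors. It is defined from $(I,L)$ with no updating.

- At a *searcher* $i$, the chain stops unless she has a standing offer worth more than $c_i(d_i)$ to her. Otherwise it follows her best standing offer to an acceptor.
- At an *acceptor* $j$, the chain stops if she is slack. Otherwise it follows her worst link to a searcher.

Work under $\mathbb Q$ given $L$, and put $\Delta_L=1+\max_id_i$. The possible standing offers to different agents form disjoint sets of meetings. By Lemma B.1(ii), the standing offers to different agents are independent Poisson processes.

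Suppose we expose the standing offers to a searcher for the first time. Given the offers exposed earlier, two bounds hold.

**(P1)** The chain stops at her with probability at least $\delta=e^{-\bar\lambda}$.

**(P2)** For any set $V$ of agents determined by the earlier exposures, the next acceptor or the next searcher lies in $V$ with probability at most $\bar\lambda\Delta_L|V|/N$.

For (P1), she has no standing offer with probability at least $\delta$. For (P2), the acceptor must belong to $V$ or be linked to a member of $V$.

By (P1), the number of distinct searchers on a chain is dominated by a geometric variable with mean $1/\delta$. By (P2), a chain started at a given searcher repeats an agent with probability at most
$$\sum_{t\ge1}(1-\delta)^{t-1}\,\frac{2t\bar\lambda\Delta_L}{N}\le\frac{C\Delta_L}N.\tag{C.1}$$

**Lemma C.1.** Start one chain from each agent, taken as a searcher. With $\mathbb Q$-probability tending to one, at most $\log^2N$ of these chains fail to stop, and no agent lies on more than $C\log^3N$ of them.

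*Proof.* Condition on $L$ with $\Delta_L\le C\log N$. A chain that never stops repeats an agent. The first claim therefore follows from (C.1) and Markov's inequality.

Call a chain *short* if it has at most $\ell=\lceil2\delta^{-1}\log N\rceil$ distinct searchers. All chains are short with probability at least $1-1/N$. Let $Y_v$ be the number of short chains that contain $v$.

Suppose $t$ given chains have been exposed, are short and contain $v$. Together with $v$ they cover a set $V$ of at most $2t\ell+1$ agents, and only offers to members of $V$ have been exposed. A chain from outside $V$ contains $v$ only if it enters $V$. By (P1) and (P2), this has probability at most $\delta^{-1}\bar\lambda\Delta_L|V|/N$.

The conditional mean of $Y_v$ is therefore at most $C(t+1)\ell\Delta_L$. Summing over the $t$ starting points gives
$$\mathbb EY_v^{t+1}\le C(t+1)\ell\Delta_L\,\mathbb EY_v^t,\qquad\text{so}\qquad\mathbb EY_v^t\le(Ct\ell\Delta_L)^t .$$
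Take $t=\lceil2\log N\rceil$. Markov's inequality gives $\mathbb Q(Y_v>C'\log^3N\mid L)\le N^{-2}$. A union bound over $v$ finishes the proof. ∎

### C.2 One meeting rarely changes the number of equilibria

**Lemma C.2.** $\displaystyle\int\mathbb E^\circ|Z(I+e)-Z(I)|\,\lambda(de)\le C\log^2N\cdot\mathbb E^\circ Z$.

*Proof.* Let $e$ join $a$ and $b$. Let $\mathcal A$ be the set of stable networks of $I$ that $e$ blocks. Let $\mathcal D$ be the set of stable networks of $I+e$ that contain $e$. Then $Z(I+e)-Z(I)=|\mathcal D|-|\mathcal A|$.

Attach to each of these networks a *walk*, made of $e$ and the two chains from $a$ and $b$. The chains start with $a,b$ as acceptors if $L\in\mathcal A$, and as searchers if $L\in\mathcal D$. Call $L$ *clean* if no agent occurs twice on the walk and no unlinked meeting off the walk joins two of its agents.

For clean $L$, form $L'$ by reversing the link status of every meeting on the walk. We show that this map is a bijection between the clean members of $\mathcal A$ and of $\mathcal D$.

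*Step 1: the effect on each agent.* Consider an agent on the walk, with degree $d$ and threshold $\tau$ under $L$.

A searcher loses the link by which the walk reaches her. If the walk continues, she gains her best standing offer. That link becomes her worst, she is tight, and its value is her new threshold. If the walk stops, she becomes slack with threshold $c(d)$. In both cases she is individually rational. The lost link is above her new threshold, and her unused standing offers are below it.

An acceptor gains a link worth more than $\tau$. If she was tight, she drops the link worth $\tau$ and her threshold rises strictly. If she was slack, her degree becomes $d+1$ and her threshold is at least $\tau=c(d+1)$. In both cases she is individually rational.

*Step 2: stability.* A link dropped by an acceptor does not block, because it is now below her threshold. An unlinked meeting off the walk has at most one endpoint on the walk. It could start to block only if that endpoint is a searcher and the meeting was a standing offer to her. Step 1 excludes this.

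Thus $L\in\mathcal A$ gives $L'\in\mathcal D$. If $L\in\mathcal D$, then $L'$ is stable in $I$ and both $a$ and $b$ value $e$ above their new thresholds. So $L'\in\mathcal A$.

*Step 3: reversal.* The walk of $L'$ is the same walk with the roles exchanged. By Step 1, a former searcher is tight exactly when the walk continued through her, and her worst link is then the next meeting on the walk.

For a former acceptor, standing offers from agents off the walk are unchanged and are worth less than $\tau$. If she was tight, the dropped link is a standing offer worth $\tau>c(d)$, so the new chain follows it. If she was slack, she has degree $d+1$ and no standing offer above $c(d+1)$, so the new chain stops.

Hence $L'$ is clean and is mapped back to $L$.

*Step 4: unclean networks.* By Steps 1–3, $|Z(I+e)-Z(I)|$ is at most the number of unclean members of $\mathcal A$ and $\mathcal D$. Use (3.2), and apply the Mecke formula to the term from $\mathcal D$. The integral in the lemma, divided by $\mathbb E^\circ Z$, is then at most
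$$\mathbb E_{\mathbb Q}\,\lambda\{e\text{ blocking }L:\text{ the walk is unclean}\}+\mathbb E_{\mathbb Q}\,\#\{e\in L:\text{ the walk is unclean}\}.\tag{C.2}$$

Condition on $L$. In the first term, pairs within distance two in $L$ have $\lambda$-mass at most $\bar\lambda\Delta_L^2$. For any other pair, $a$, $b$ and their worst partners are distinct. In the second term the two initial searchers are distinct. In either case, exposing the two chains in turn as in (C.1) bounds the probability of a repeated agent by $C\Delta_L/N$.

Deleting an unlinked meeting off the walk leaves the walk unchanged. Apply the Mecke formula to $I\setminus L$. The expected number of such meetings between agents of the walk is at most
$$\frac{\bar\lambda}N\,\mathbb E[(\text{number of agents on the walk})^2\mid L]\le\frac CN .$$

Since $|\lambda|\le\bar\lambda N$ and $|L|\le N\Delta_L$, (C.2) is at most $C\,\mathbb E_{\mathbb Q}\Delta_L^2\le C\log^2N$. ∎

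### C.3 Two nearly stable networks are close

The next lemma is deterministic. Its counting step is an approximate form of the decomposition lemma for stable matchings (Knuth, 1976; Roth and Sotomayor, 1990).

**Lemma C.3.** Let $L^*$ be stable in a market $I^*$ in which every agent has fewer than $\Delta$ meetings. Let $L$ be a network in a market $I$, and let $R$ be a set of agents. Suppose that:

- the two markets agree on every pair with an endpoint outside $R$;
- under $L$, agents outside $R$ are individually rational and no meeting between two of them blocks;
- among the $N$ searcher chains of $(I^*,L^*)$, at most $\alpha$ never stop, and no agent lies on more than $\gamma$ of them.

Then $L$ and $L^*$ differ at no more than $4\Delta|R|+\Delta(\alpha+4\Delta|R|\gamma)$ agents.

*Proof.* Put $\sigma_v=\operatorname{sgn}(\tau_v-\tau_v^*)$ for $v\notin R$, and $\sigma_v=0$ for $v\in R$. Every individually rational agent satisfies $c_v(d_v)\le\tau_v\le c_v(d_v+1)$. Hence $\sigma_v(d_v-d_v^*)\ge0$ for all $v$.

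Call a meeting *interior* if both endpoints are outside $R$, and *changed* if it belongs to exactly one of $L,L^*$. An interior meeting in $L\setminus L^*$ does not block $L^*$. One of its endpoints therefore has $\tau_v\le U_v<\tau_v^*$, so $\sigma_v=-1$. In the same way, an interior meeting in $L^*\setminus L$ has an endpoint with $\sigma_v=1$. Now
$$\sum_v\sigma_v(d_v-d_v^*)=\sum_{\{v,k\}\in L\setminus L^*}(\sigma_v+\sigma_k)-\sum_{\{v,k\}\in L^*\setminus L}(\sigma_v+\sigma_k).$$
Each interior meeting contributes $-|\sigma_v+\sigma_k|$ to the right side. The other meetings contribute at most $\Delta|R|$ in total. Therefore
$$\sum_v|\sigma_v|\,|d_v-d_v^*|+\sum_{\text{interior, changed}}|\sigma_v+\sigma_k|\le\Delta|R| .$$

Let $R'$ consist of $R$, the agents who meet a member of $R$, and the agents involved in a nonzero term of this inequality. Then $|R'|\le4\Delta|R|$. For $v\notin R'$, two facts hold.

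**(F1)** If $\sigma_v\neq0$, then $d_v=d_v^*$.

**(F2)** Every changed meeting of $v$ has one endpoint with $\sigma=1$ and one with $\sigma=-1$.

*An acceptor with $\sigma=1$ leads to a searcher with $\sigma=-1$.* Let $j\notin R'$ have $\sigma_j=1$. By (F1), $\tau_j^*<\tau_j\le c_j(d_j^*+1)$, so $j$ is tight in $L^*$. Her worst $L^*$-link is worth $\tau_j^*<\tau_j$ and so is not in $L$. By (F2), its other endpoint has $\sigma=-1$.

*A searcher with $\sigma=-1$ leads to an acceptor with $\sigma=1$.* Let $v\notin R'$ have $\sigma_v=-1$. By (F1), $\tau_v<\tau_v^*\le c_v(d_v+1)$. Thus $\tau_v$ is the value of her worst $L$-link $e$, and $e\notin L^*$. By (F2), the other endpoint $k$ of $e$ has $U_k(e)\ge\tau_k>\tau_k^*$. So $e$ is a standing offer to $v$ under $L^*$, worth more than $c_v(d_v^*)$.

The chain therefore continues from $v$ along her best standing offer $e'$, to some agent $j$. If $e'\in L$, then $\sigma_j=1$ by (F2). If $e'\notin L$, then $U_v(e')>U_v(e)=\tau_v$. Since $e'$ does not block $L$, we get $\tau_j>U_j(e')>\tau_j^*$. Again $\sigma_j=1$.

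It follows that the chain from any agent with $\sigma=-1$ either meets $R'$ or never stops. There are thus at most $\alpha+|R'|\gamma$ such agents.

By (F2), an agent outside $R'$ whose links differ has $\sigma=\pm1$. If she has $\sigma=1$, she is linked in $L^*$ to an agent with $\sigma=-1$. The bound follows. ∎

*Proof of Theorem 4.1.* Under $\mathbb Q$, the market has density $Z/\mathbb E^\circ Z$. By Lemmas A.1 and C.2, we can couple $(I^*,L^*)\sim\mathbb Q$ with a Poisson market so that they differ on at most $C\log^2N$ pairs in expectation.

Couple the Poisson market in turn with the market of Assumption 2.1, so that they differ on pair $\{a,b\}$ with probability at most $\pi_{ab}^2$. These probabilities sum to at most $\bar\lambda^2$.

Let $R_0$ contain the endpoints of the pairs on which the actual market and $I^*$ differ. By Markov's inequality, $|R_0|\le\log^3N$ with probability tending to one.

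Restrict $L^*$ to the pairs on which the markets agree. Agents outside $R_0$ keep their links and thresholds, so this network is $|R_0|$-stable. This proves (a).

For (b), apply Lemma C.3 with $R$ equal to the union of $R_0$ and the exceptional set of the $r$-stable network. Lemmas B.1 and C.1 give $\Delta\le C\log N$, $\alpha\le\log^2N$ and $\gamma\le C\log^3N$, on an event that does not depend on that network. The resulting bound is $C(r+\log^3N)\log^5N$, which is at most $(r+1)\log^9N$ for large $N$. ∎

## D Asymptotic Theory

### D.1 Proof of Proposition 4.1

*Step 1: formula (4.1).* Add $k$ offers to the single-agent problem. All are accepted exactly when the worst of them is. If its value is $t$, this means $t>c(k+\mathcal N(t))$. The right side is nonincreasing in $t$, so up to a null event the condition is $t>\theta_k$. The Mecke formula now gives (4.1) at every array $a$.

*Step 2: the fixed point.* The map $\Phi$ is continuous and order reversing. Its values are positive because $c(1)$ is finite. Start from $a^0_{xy}=\mathbb E[1\{X=x\}m]$, which bounds $\Phi$ from above, and set $a^{t+1}=\Phi(a^t)$. The even iterates decrease to some $\bar a$ and the odd iterates increase to some $\underline a\le\bar a$. Every fixed point lies between the two. Also $\Phi(\underline a)=\bar a$ and $\Phi(\bar a)=\underline a$.

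By (4.1), the expected number of accepted offers at $a$ is
$$\sum_{x,y}\mu(x,y)\,a_{yx}\,\Phi_{xy}(a).$$
Since $\mu$ is symmetric, this takes the same value at $\underline a$ and at $\bar a$.

Adding offers never lowers the number accepted. Suppose $\mu(x,y)\bar a_{yx}>\mu(x,y)\underline a_{yx}$ for some $x,y$. Under the monotone coupling, a type-$x$ agent then has, with positive probability, no offer at $\underline a$ and an acceptable offer at $\bar a$. The two expectations would differ. So the offer intensities agree, and $\bar a=\Phi(\underline a)=\Phi(\bar a)=\underline a$.

*Step 3: local bounds on the observed network.* Let $R$ be the exceptional set of the observed network. For a meeting $e$ of agent $i$, put $\chi_i(e)=1\{U_i(e)\ge\tau_i\}$. Call a meeting $e$ between $i$ and $k$ an *offer* to $i$ if $\chi_k(e)=1$.

Suppose that $i$ and everyone she meets are outside $R$. Her links are offers, and her other offers are worth less than $\tau_i$. By (2.1) and individual rationality, her links are exactly the offers that the single-agent rule accepts. For the same reason,
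$$\chi_i(e)=1\Big\{U_i(e)>c_i\big(1+\#\{\text{offers }e'\text{ to }i:\ U_i(e')>U_i(e)\}\big)\Big\}.\tag{D.1}$$

Iterate (D.1) on the meeting graph from $\chi^0\equiv1$. The recursion reverses order. Hence $\chi^{2t+1}\le\chi\le\chi^{2t}$ for the indicators sent to any agent at distance more than $2t+2$ from $R$. With probability tending to one, the number of other agents is at most $N^{1/2-\varepsilon}(C\log N)^{2t+2}=o(N)$.

*Step 4: the limit.* Consider the random tree in which an agent $(x,m,c)$ has a Poisson process of children with intensity $m\,\mu(x,x')\,m'\,\mathbb P(dx',dm',dc')$. For a fixed radius, the marked neighborhoods of two given agents converge in total variation to two independent copies of this tree.

This is the usual local limit for a bounded kernel (Bollobás, Janson and Riordan, 2007). To check it directly, fix a finite marked forest. The powers of $N$ from labels and from edges cancel. The probability of no further meetings tends to the Poisson void probability. Scheffé's lemma then applies.

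On the tree, induction and Poisson thinning show that the $\chi^t$-offers to the root are those of the single-agent problem at $a^t$. By Chebyshev's inequality, the empirical law of types and choices from the $\chi^{2t}$-offers converges in probability to the single-agent law at $a^{2t}$. Likewise, the fraction of agents whose $\chi^{2t}$- and $\chi^{2t+1}$-offers differ converges to at most $C\|a^{2t}-a^{2t+1}\|$.

Let $t\to\infty$ and use Steps 2 and 3. This proves the claim for bounded $g$. An agent's degree is at most her number of meetings, which has bounded moments of every order. The claim therefore extends to $g$ of polynomial growth. ∎

### D.2 Proof of Theorem 4.2

(a) Integrate Lemma 3.1 against $\nu_{2,x}\otimes\nu_{2,x}$ and use (4.1). This gives $h_q=J_q\Xi_q$ with
$$J_q=\frac12\prod_l\kappa_{xy_l}\iint(e^s-e^t)^2\prod_lF_l(s)F_l(t)\,\nu_{2,x}(ds)\,\nu_{2,x}(dt).$$
It suffices to show that, for $x\in\mathcal X^*$, the measure $\nu_{2,x}$ is not carried by a single real number $\gamma$.

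Suppose it is, and work on $\{X=x,\ c(2)<\infty\}$, where $\theta_2$ is finite. Given any $(m,c)$, there are no offers with positive probability, and then $\theta_2=c(2)$. So $c(2)=\gamma$ almost surely on this event.

For each $k\geq1$, there are also $k$ offers above $\gamma+1$ with positive probability. Then $\theta_2\ge\min\{\gamma+1,\ c(2+k)\}$. So $c(2+k)=\gamma$ as well, contrary to Assumption 4.2(i).

(b) Fix $x\in\mathcal X^*$ and form $q$ from the four types in Assumption 4.2(ii). Label the coordinate in which they differ as the first, with values $t_1<\dots<t_4$. Then
$$-\frac{\omega_{12}(\beta)}{\omega_{13}(\beta)}=\frac{\sinh\{\beta_1(t_2-t_1)/2\}}{\sinh\{\beta_1(t_3-t_1)/2\}}\cdot\frac{\sinh\{\beta_1(t_4-t_3)/2\}}{\sinh\{\beta_1(t_4-t_2)/2\}} .$$
Because $z\coth z$ is strictly increasing for $z>0$, each factor has a strictly negative logarithmic derivative in $\beta_1>0$. Hence $\Xi_q(\beta)=0$ forces $\beta_1=\beta_{0,1}$. Also, the gradient of $\Xi_q$ at $\beta_0$ is a nonzero multiple of the first unit vector.

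Now let $\beta=\beta_0+b$ with $b_1=0$. Form $q'$ by replacing $y_4$ with any other $y\in\mathcal Y_x\setminus\{y_1,y_2,y_3\}$. Put $\zeta=\{w(x,y)-w(x,y_1)\}^\top b$. With the weights of $q'$ evaluated at $\beta_0$, direct expansion gives
$$\Xi_{q'}(\beta_0+b)=e^{-2w(x,y_1)^\top b}\,(W_1-W_2)(W_1-W_3)(W_3-W_2)\,W_4\,(e^{-\zeta}-1).$$
The numbers $W_1,W_2,W_3$ are distinct. So this expression vanishes only if $\zeta=0$, and the same is true of its derivative at $\beta_0$ in direction $b$.

Thus either $h(\beta_0+b)=0$ with $\beta_0+b\in\mathcal B$, or $\mathbf Gb=0$, makes $b$ orthogonal to every vector in Assumption 4.2(iii). Hence $b=0$.

(c) By (b), the numbers $W_y=e^{-u_{xy}}$ are identified. So is $\mathcal Y_x=\{y:K_x(y)>0\}$. Fix $x$ and define antisymmetric matrices on $\mathcal Y_x$ by
$$\mathbf A(y,z)=(W_y-W_z)K_x(y,z),\qquad\mathbf A^v(y,z)=(W_y-W_z)K_x(y,z,v),\quad v\in\mathcal Y_x .$$
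The functions $F_y=1/(1+W_ye^s)$ satisfy the identity familiar from Loewner matrices,
$$(W_y-W_z)F_yF_z=W_yF_y-W_zF_z .$$
By (4.1), each matrix has the form $g\kappa^\top-\kappa g^\top$ for some vector $g$, where $\kappa=(\kappa_{xy})_y$. Each is nonzero, because $\nu_{2,x}$ and $\nu_{3,x}$ are nonzero. Each column space is therefore a plane that contains $\kappa$.

Suppose all these planes coincide. Antisymmetric matrices of rank two with the same column space are proportional, so $\mathbf A^v=\alpha_v\mathbf A$ with $\alpha_v>0$. For distinct $y,z,v$ among the four types of Assumption 4.2(ii), we get $K_x(y,z,v)=\alpha_vK_x(y,z)$.

The left side is symmetric in its arguments. Hence $K_x(y,z)/(\alpha_y\alpha_z)$ is the same for all six pairs of those types. The Plücker relation then gives $h_q(\beta)=0$ for all $\beta$, contrary to (a) and the first paragraph of (b).

The planes therefore intersect in the line through $\kappa$. This identifies $(\kappa_{xy})_y$ up to a positive factor for each $x$. Finally, $K_x(y)=\mu(x,y)a_{xy}a_{yx}$, so
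$$\mu(x,y)=\frac{\kappa_{xy}\kappa_{yx}}{K_x(y)},\qquad y\in\mathcal Y_x.\qquad∎$$

### D.3 Proof of Theorem 4.3

*Step 1: reduction to $\mathbb Q$.* Use the coupling of Theorem 4.1. With probability tending to one, $L$ and $L^*$ differ at no more than $2N^{1/2-\varepsilon}\log^9N$ agents, and all degrees in both are at most $C\log N$.

The averages of $S_i$, and of products of two of its entries, therefore differ between the two networks by $o_p(N^{-1/2})$. So it suffices to prove the theorem for $L^*$. For $L^*$ these averages have the limits given by Proposition 4.1.

From here on, the characteristics are i.i.d. and the network has conditional law $\mathbb Q$. The $S_i$ are exchangeable. By Lemma B.1(iii), they have bounded moments of every order.

By the Cramér–Wold device, we may replace $\Psi(\cdot,\cdot;\beta_0)$ by a fixed linear combination of its coordinates, again written $\Psi$. Put
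$$T=\sqrt N\,\Psi(\bar S,\bar S),\qquad\phi_i=2\Psi(\bar S,S_i-\bar S),\qquad\sigma^2=4\,\mathrm{Var}\,\Psi(K,S).$$
Then $\sum_i\phi_i=0$ and $N^{-1}\sum_i\phi_i^2\xrightarrow{P}\sigma^2$.

*Step 2: a martingale.* Split $[N]$ into $M=\lfloor N^{1/3}\rfloor$ fixed blocks $B_k$ whose sizes $b_k$ differ by at most one. Define
$$\xi_k=\frac1{b_k\sqrt N}\sum_{i\ne j\in B_k}1\{i,j\text{ unlinked}\}\,\Psi(S_i,S_j).$$
Terms with $X_i\ne X_j$ vanish. If $i,j\in B_k$ have the same type, any bounded function of $\xi_1,\dots,\xi_{k-1}$ is an admissible $g$ in Theorem 3.1(b). Hence $\mathbb E[\xi_k\mid\xi_1,\dots,\xi_{k-1}]=0$.

Let $E_k=\sum_{i\in B_k}(S_i-\bar S)$ and $\eta_k=N^{-1/2}\sum_{i\in B_k}\phi_i$. Recall that $\Psi(S_i,S_i)=0$. A block contains at most $b_k\Delta$ linked ordered pairs, and $|\Psi(S_i,S_j)|\le C\Delta^4$. Expanding $\Psi(b_k\bar S+E_k,\ b_k\bar S+E_k)$ gives
$$\xi_k=\frac{b_k}NT+\eta_k+\varrho_k,\qquad|\varrho_k|\le\frac C{\sqrt N}\Big(\frac{\|E_k\|^2}{b_k}+\Delta^5\Big).\tag{D.2}$$

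Write $\|\cdot\|_2$ for the $L^2$ norm. Lemmas A.2 and B.1(iii) give $\|\varrho_k\|_2\le CN^{-1/2}\log^5N$ and $\mathbb E\eta_k^4\le C/M^2$. Since $\sum_k\eta_k=0$,
$$\Big\|\sum_k\xi_k-T\Big\|_2\le CN^{-1/6}\log^5N\to0.\tag{D.3}$$

*Step 3: the variance.* The $\xi_k$ are orthogonal, so (D.2) and (D.3) imply
$$\|T\|_2\le\Big(\sum_k\mathbb E\xi_k^2\Big)^{1/2}+o(1)\le CM^{-1/2}\|T\|_2+C .$$
Since $\|T\|_2$ is finite for each $N$, it is bounded. Then (D.2) gives $\sum_k\mathbb E(\xi_k-\eta_k)^2\to0$.

The second bound in Lemma A.2 yields
$$\sum_k\eta_k^2=\frac1N\sum_i\phi_i^2+O_p(M^{-1/2})\xrightarrow{P}\sigma^2 .$$
Also, $\mathbb E\max_k\eta_k^2\le(\sum_k\mathbb E\eta_k^4)^{1/2}\to0$. Both conclusions carry over from $\eta_k$ to $\xi_k$. The martingale central limit theorem and (D.3) give $T\xrightarrow{D}N(0,\sigma^2)$. ∎

### D.4 Proof of Theorem 4.4

The moment $h_N(\beta)$ is a quadratic form in $\bar S$ with coefficients that are smooth in $\beta$. Since $\bar S\xrightarrow{P}K$, both $h_N$ and its Jacobian converge in probability uniformly on compact sets. Theorem 4.2(b) and compactness of $\mathcal B$ give $\widehat\beta\xrightarrow{P}\beta_0$. The first-order condition and a mean-value expansion then give
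$$\sqrt N(\widehat\beta-\beta_0)=-(\mathbf G^\top\mathbf W\mathbf G)^{-1}\mathbf G^\top\mathbf W\sqrt N\,h_N(\beta_0)+o_p(1).$$
Theorem 4.3 gives the limit law, and Proposition 4.1 gives $\widehat{\mathbf\Omega}\xrightarrow{P}\mathbf\Omega$. The matrices $\mathbf G$ and $\mathbf\Omega$ are determined by $\beta_0$ and the law of $(X,n)$, which does not depend on the selection.

It remains to show that $\mathbf V$ is positive definite. Suppose $b^\top\mathbf Vb=0$, and put $\gamma=\mathbf W\mathbf G(\mathbf G^\top\mathbf W\mathbf G)^{-1}b$. The linear functional $\ell=\gamma^\top\Psi(K,\cdot\,;\beta_0)$ is then almost surely constant at $S$. Since $S=0$ with positive probability, the constant is zero.

If $K_x(y,z)>0$, then with positive probability the agent has type $x$ and exactly two partners, of types $y$ and $z$. So $\ell$ vanishes on every array whose support lies in that of $K$.

Define $K(\beta)$ by replacing $u_{xy}$ with $w(x,y)^\top\beta$ in (4.1), holding $\kappa$ and $\nu_{2,x}$ fixed. It has the same support as $K$. Lemma 3.1, applied with $\beta$ as the true value, gives $\Psi(K(\beta),K(\beta);\beta)=0$ for all $\beta$. Differentiating at $\beta_0$ yields
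$$\gamma^\top\mathbf G=-2\,\frac{\partial\,\ell(K(\beta))}{\partial\beta^\top}\Big|_{\beta_0}=0 .$$
But $\gamma^\top\mathbf G=b^\top$, so $b=0$. ∎

## References

Alvarez, L., C. Pinto and V. Ponczek (2022). Homophily in preferences or meetings? Identifying and estimating an iterative network formation model. arXiv:2201.06694.

Arnosti, N. (2022). A continuum model of stable matching with finite capacities. arXiv:2205.12881.

Ashlagi, I., M. Braverman and G. Zhao (2023). Welfare distribution in two-sided random matching markets. arXiv:2302.08599.

Blum, Y., A. Roth and U. Rothblum (1997). Vacancy chains and equilibration in senior-level labor markets. *Journal of Economic Theory* 76.

Bollobás, B., S. Janson and O. Riordan (2007). The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms* 31.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80.

Bonhomme, S. and K. Dano (2024). Functional differencing in networks. *Revue économique* 75.

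Chen, H. and Z. Wu (2026). Moment restrictions for dyadic network formation models with nontransferable utility. arXiv:2609.12545.

Currarini, S., M. Jackson and P. Pin (2010). Identifying the roles of race-based choice and chance in high school friendship network formation. *PNAS* 107.

de Paula, Á., S. Richards-Shubik and E. Tamer (2018). Identifying preferences in networks with bounded degree. *Econometrica* 86.

Gale, D. and L. Shapley (1962). College admissions and the stability of marriage. *American Mathematical Monthly* 69.

Gao, W. and M. Li (2026). Single-network finite-sample inference in strategic network formation models. arXiv:2607.27505.

Gao, W., M. Li and S. Xu (2023). Logical differencing in dyadic network formation models with nontransferable utilities. *Journal of Econometrics* 235.

Gao, W., M. Li and Z. Xu (2026). Tractable identification of strategic network formation models with unobserved heterogeneity. arXiv:2603.08634.

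Graham, B. (2017). An econometric model of network formation with degree heterogeneity. *Econometrica* 85.

Hall, P. and C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.

He, Y., S. Sinha and X. Sun (2024). Identification and estimation in many-to-one two-sided matching without transfers. *Econometrica* 92.

Immorlica, N. and M. Mahdian (2005). Marriage, honesty, and stability. *Proceedings of SODA*.

Jackson, M. and A. Wolinsky (1996). A strategic model of social and economic networks. *Journal of Economic Theory* 71.

Knuth, D. (1976). *Mariages stables*. Presses de l'Université de Montréal.

Kojima, F. and P. Pathak (2009). Incentives and stability in large two-sided matching markets. *American Economic Review* 99.

Last, G. and M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Leung, M. (2019). A weak law for moments of pairwise stable networks. *Journal of Econometrics* 210.

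Leung, M. and H. Moon (2025). Normal approximation in large network models. arXiv:1904.11060.

Li, M., Z. Shi and Y. Zheng (2026). Bagging the network. arXiv:2410.23852.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* 32.

Menzel, K. (2015). Large matching markets as two-sided demand systems. *Econometrica* 83.

Menzel, K. (2026). Strategic network formation with many agents. *Journal of Econometrics* 253.

Pittel, B. (1989). The average number of stable matchings. *SIAM Journal on Discrete Mathematics* 2.

Roth, A. and M. Sotomayor (1990). *Two-Sided Matching*. Cambridge University Press.

Sheng, S. (2020). A structural econometric analysis of network formation games through subnetworks. *Econometrica* 88.
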